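\documentclass[11pt,a4paper]{article}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rel}{\widetilde{\sigma}^{2+}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Relative Volatility/Intermittency Behind an Unknown Kernel:\\ Recoverability, Optimal Rates and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
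\maketitle

\begin{abstract}
We ask when, and how accurately, the relative volatility/intermittency of a Brownian semistationary process can be recovered from one path on a bounded interval if the kernel is unknown. No behaviour of the kernel at the origin is prescribed, and the path may be infinitely differentiable. We prove that consistent estimation over a Denjoy--Carleman class of kernels is possible if and only if the class is quasi-analytic. For kernels obeying a scale-invariant analyticity bound, we construct a single data-driven estimator whose rate cannot be improved for any one of them, even if that kernel is known. The rate $n^{-1/2}$ is attainable precisely when the kernel is, in the logarithmic scale, no flatter at the origin than the heat kernel. Below this threshold the estimator satisfies a stable functional central limit theorem whose limit does not involve the kernel and whose variance equals the information bound. Leverage and rough volatility are allowed.
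\end{abstract}

\tableofcontents

\section{Introduction}

A volatile input is seldom observed directly. What is recorded is the response of some medium, in which present and past fluctuations are blended. In a \emph{Brownian semistationary} ($\mathcal{BSS}$) process the blending is described by a kernel, and the basic statistical question is whether the volatility/intermittency of the input can be read from the response. In turbulence, this amounts to reading the energy dissipation from a velocity record.

If the kernel is unknown, the level of the volatility is lost, as a constant can be moved from one to the other. \citet{BNPS14} therefore proposed to estimate the \emph{relative} volatility/intermittency, by ratios of power variations in which the unknown normalisation cancels. Their theory, like the work it builds on, obtains its information from the \emph{roughness} of the path: the kernel is required to have a power singularity at the origin. A viscous medium, however, produces smooth paths, and then increments of any fixed order merely reproduce a derivative of the path.

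In this paper we show that roughness is not needed, because \emph{causality} can take its place. A kernel that vanishes on the negative half-line and is analytic on the positive half-line must fail to be analytic at the origin, however flat it is there. Increments of growing order detect this failure. Their size is unknown and may depend erratically on the sampling frequency, but it cancels from relative statistics.

This leads to three results. Firstly, relative volatility/intermittency can be estimated consistently over a Denjoy--Carleman class of kernels exactly when the class is \emph{quasi-analytic} (Theorem \ref{dichotomy}). Secondly, for a class that contains all gamma, CARMA and completely monotone kernels, as well as infinitely flat ones, we find the optimal rate of estimation kernel by kernel, and one estimator attains it for all of them (Theorems \ref{main} and \ref{lower}). The rate undergoes a phase transition at the flatness $e^{-1/t}$ of the heat kernel. Thirdly, below the transition, this estimator has the same limit law as the realised relative quadratic variation of the \emph{unobserved input}, and its variance cannot be reduced even if the kernel is revealed (Theorems \ref{main} and \ref{efficiency}). Confidence intervals and tests then need no estimate of smoothness.

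Section \ref{sec:bss} describes the model and earlier work. Recoverability is the subject of Section \ref{sec:recover}. Section \ref{sec:clt} contains the adaptive estimator, its limit theory and the resulting inference methods, and Section \ref{sec:opt} the lower bounds. Specific kernels are treated in Section \ref{sec:app}, and Section \ref{sec:concl} sums up. The appendices extend recoverability to singular dissipation measures (Appendix \ref{app:singular}) and verify our condition on the volatility (Appendix \ref{app:riemann}).

\section{Brownian semistationary processes and relative volatility/intermittency}\label{sec:bss}

\subsection{Probabilistic setup}

By a \emph{kernel} we mean a non-zero real function $g\in L^2(\R)$ that vanishes on $(-\infty,0]$. Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\in\R},\prob)$ satisfy the usual conditions and carry an $\{\mathcal F_t\}$-Brownian motion $B$ and an adapted c\`agl\`ad process $\sigma$, which may depend on $B$. We consider the $\mathcal{BSS}$ process without skewness term,
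\begin{equation}\label{model}
Y_t=\int_{-\infty}^t g(t-s)\sigma_s\,\ud B_s ,
\end{equation}
observed at times $0,\delta,\dots,n\delta=1$, where $\delta=1/n\to0$. The object of interest is
\[
\rel_t=\frac{\sigma^{2+}_t}{\sigma^{2+}_1},\qquad\text{where}\quad \sigma^{2+}_t=\int_0^t\sigma_s^2\,\ud s,\quad 0\le t\le1 .
\]
Throughout, $\sup_{s\le1}\E\{\sigma_s^2\}<\infty$ and $\sigma_1^{2+}>0$ a.s.

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|$ for $L^2$ norms, and $\|f\|_{>t}=\|f\one_{(t,\infty)}\|$. Integral operators are identified with their kernels, so that $\|\cdot\|$ is their Hilbert--Schmidt norm. Our estimators are invariant under rescaling of $Y$, so we take $\|g\|=1$ when analysing them. Constants $C$ may change from line to line but do not depend on $n$.

Let $Uf=f(\cdot-\delta)$ and $\Delta=1-U$. For a vector-valued $\varphi\in L^2$ vanishing on $(-\infty,0)$, let $Y^\varphi$ be given by \eqref{model} with $\varphi$ in place of $g$. Then $\Delta^mY=Y^{\Delta^mg}$ and $\E\{|Y^\varphi_t|^2\}\le C\|\varphi\|^2$. If $g$ is smooth on $(0,\infty)$, writing $\Delta^mg$ as an $m$-fold integral of $g^{(m)}$ gives
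\begin{equation}\label{difftail}
\|\Delta^mg\|_{>t+m\delta}\le\delta^m\|g^{(m)}\|_{>t},\qquad t>0 .
\end{equation}

\subsection{Earlier results}

Suppose that $g$ is regularly varying at zero with index $\nu-1$, where $\nu\in(\frac12,1)$, and that $\sigma$ is H\"older continuous of order exceeding $\frac12$. Under further regularity conditions, \citet{BNPS14} prove that the error of the realised relative quadratic variation, multiplied by $\delta^{-1/2}$, converges stably to
\begin{equation}\label{oldlimit}
\frac{\sqrt{\lambda(\nu)}}{\sigma_1^{2+}}\bigg(\int_0^t\sigma_s^2\,\ud W_s-\rel_t\int_0^1\sigma_s^2\,\ud W_s\bigg),\qquad \lambda(\nu)=2+4\sum_{j\ge1}\rho_\nu(j)^2 .
\end{equation}
Here $W$ is a Brownian motion independent of $\mathcal F$, and $\rho_\nu$ is the correlation function of fractional Gaussian noise with Hurst parameter $\nu-\frac12$. This rests on \citet{BNS09} and \citet{BNCP11}. Increments of a higher, fixed, order widen the range of $\nu$ \citep{BNCP13,CHPP13}. \citet{MPVP20} estimate the normalisation non-parametrically from a long record, under the same kind of assumption on $g$. \citet{GP15} show that singularities of $g$ away from zero turn the limit of the realised quadratic variation into a mixture of delayed accumulated volatilities. See \citet{BV24} for a survey. We know of no earlier consistency result that covers smooth paths, and of no lower bounds for such kernels.

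\subsection{Two basic estimates}

Truncating $\sigma$ on $(-1,1]$ at a high level changes nothing outside an event of small probability. In proofs of limit theorems we may and do assume that $\sigma$ is bounded on $(-1,1]$. For a non-random, possibly matrix-valued, $K\in L^2((-1,1]^2)$, put
\[
I(K)=2\int_{-1}^1\int_{-1}^sK(s,r)\sigma_r\,\ud B_r\,\sigma_s\,\ud B_s .
\]
Two applications of the Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{bdg}
\E\{|I(K)|^4\}\le C\|K\|^4,
\end{equation}
with $C$ independent of the dimension. By It\^o's formula, for $\psi$ supported in $[0,1)$ and $t\in[0,1]$,
\begin{equation}\label{ito}
Y_t^\psi(Y_t^\psi)^\top=\int\psi(v)\psi(v)^\top\sigma^2_{t-v}\,\ud v+\operatorname{sym}I\big(\psi(t-s)\psi(t-r)^\top\big),
\end{equation}
where sym denotes the symmetric part.

Sums of the first term in \eqref{ito} are controlled by the Riemann sum errors
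\[
e_\delta(u)=\max_{l\le n}\bigg|\delta\sum_{j=1}^l\sigma^2_{(j-u)\delta}-\sigma^{2+}_{l\delta}\bigg|,\qquad 0\le u<1 .
\]
C\`agl\`ad functions are Riemann integrable, so $\sup_ue_\delta(u)\to0$. If $k\ge1$, $v\in[0,1)$ and $u$ is the fractional part of $v/\delta$, a shift of the summation index shows that
\begin{equation}\label{riemann}
\sup_{0\le t\le1}\bigg|\delta\sum_{k\le j\le nt}\sigma^2_{j\delta-v}-\sigma_t^{2+}\bigg|\le e_\delta(u)+C(v+k\delta).
\end{equation}

\section{Realised relative variation of infinite order}\label{sec:recover}

\subsection{Quasi-analyticity and consistent estimation}

Let $M_m=\mu_1\cdots\mu_m$, where $(\mu_m)$ is non-decreasing and $\mu_m\ge m$. The \emph{Denjoy--Carleman class} $\mathcal K(M)$ consists of the kernels that are smooth on $(0,\infty)$ and satisfy, for every $\eta>0$ and some $C_\eta=C_\eta(g)$,
\[
\|g^{(m)}\|_{>\eta}\le C_\eta^mM_m,\qquad m\ge1 .
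\]
The growth of $C_\eta$ as $\eta\to0$ is unrestricted. The kernel may thus explode, oscillate or be infinitely flat at the origin. The class is called \emph{quasi-analytic} if $\sum_m1/\mu_m=\infty$. Analytic kernels, with $M_m=m!$, are the main example, whereas the Gevrey classes $M_m=(m!)^s$, $s>1$, are not quasi-analytic.

Put $s_m=1+\sum_{j\le m}1/\mu_j$ and $N_m=M_ms_1\cdots s_m$. We pool the increments of all orders into the \emph{realised variation of infinite order}
\begin{equation}\label{infvar}
[Y_\delta]^M_t=\sum_{m=1}^n\frac1{(\delta^mN_m)^2}\sum_{m\le j\le nt}(\Delta^mY_{j\delta})^2 .
\end{equation}

\begin{theorem}\label{dichotomy}
Relative volatility/intermittency can be estimated consistently over $\mathcal K(M)$ if and only if this class is quasi-analytic. More precisely:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\sum1/\mu_m=\infty$, then for every $g\in\mathcal K(M)$ and every $\sigma$,
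\[
\sup_{0\le t\le1}\bigg|\frac{[Y_\delta]^M_t}{[Y_\delta]^M_1}-\rel_t\bigg|\xrightarrow[\delta\to0]{\prob}0 .
\]
\item If $\sum1/\mu_m<\infty$, there is $g\in\mathcal K(M)$, strictly positive on $(0,\infty)$, such that the laws of $\{Y_t\}_{t\le1}$ under all non-random $\sigma$ equal to one on $(-\infty,0]$ are mutually equivalent. No estimator is then consistent, even if it uses $g$ and the whole path.
\end{enumerate}
\end{theorem}

As in \citet{BNS09}, the law of large numbers follows once the energy of the filtered kernel concentrates at the origin. We need the following version of this principle.

\begin{lemma}\label{lln}
For each $\delta$, let $\varphi=(\varphi_i)$ be a finite family of functions vanishing on $(-\infty,0)$ with $\|\varphi\|=1$, and let $k_i\ge1$ be integers. If $\sum_{i:\,k_i\delta\le\eta}\|\varphi_i\one_{[0,\eta]}\|^2\to1$ for some $\eta=\eta_\delta\to0$, then
\[
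\delta\sum_i\sum_{k_i\le j\le nt}(Y^{\varphi_i}_{j\delta})^2\xrightarrow[\delta\to0]{\prob}\sigma_t^{2+},\qquad 0\le t\le1 .
\]
\end{lemma}

\begin{proof}
Let $\psi_i=\varphi_i\one_{[0,\eta]}$ if $k_i\delta\le\eta$, and $\psi_i=0$ otherwise. As $\|\varphi-\psi\|\to0$, replacing $\varphi$ with $\psi$ changes the square root of the left-hand side by $o_\prob(1)$. Starting all the sums at $j=1$ then adds a term with mean $O(\eta)$. It remains to consider $\delta\sum_{1\le j\le nt}|Y^\psi_{j\delta}|^2$. By \eqref{ito} and \eqref{riemann}, this equals $\sigma_t^{2+}+o(1)+I(K)$, where $K(s,r)=\delta\sum_j\psi(j\delta-s)^\top\psi(j\delta-r)$. The terms of the last sum have norm at most one, and those with indices more than $\eta/\delta$ apart have disjoint supports. Hence $\|K\|^2\le2\eta+\delta$, and \eqref{bdg} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dichotomy}(a)]
Since $s_m\to\infty$, we have $(M_m/N_m)^{1/m}\to0$. The ratios $N_m/N_{m-1}=\mu_ms_m$ increase, and $\sum1/(\mu_ms_m)=\infty$ by the Abel--Dini theorem. The Denjoy--Carleman theorem \citep[Theorem 19.11]{Rudin} therefore says that a function $f\in C^\infty(\R)$ with $\sup|f^{(m)}|\le CN_{m+1}$ for all $m$ cannot vanish on an interval unless $f=0$.

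Let $\varphi_m=\Delta^mg/(\delta^mN_m)$, $1\le m\le n$. We claim that $\|\varphi\|\to\infty$. If not, Plancherel's theorem and Fatou's lemma give
\[
\sum_{m\ge1}N_m^{-2}\int\omega^{2m}|\hat g(\omega)|^2\,\ud\omega<\infty .
\]
Then $g$ is smooth on the whole line, and $\sup|g^{(m)}|^2\le2\|g^{(m)}\|\|g^{(m+1)}\|\le CN_{m+1}^2$. As $g$ vanishes on $(-\infty,0)$, we get $g=0$, a contradiction.

Now fix $\eta>0$. If $m\delta\le\eta$, then $\|\varphi_m\|_{>2\eta}\le C_\eta^mM_m/N_m$ by \eqref{difftail}. If $m\delta>\eta$, then
\[
\|\varphi_m\|\le(2m/\eta)^m/N_m\le(2e/\eta)^mM_m/N_m .
\]
Both bounds are square summable in $m$ and free of $\delta$. Consequently,
\begin{equation}\label{concentration}
\|\varphi\|^{-2}\sum_{m:\,m\delta\le2\eta}\|\varphi_m\one_{[0,2\eta]}\|^2\to1,
\end{equation}
and this remains true if $\eta\to0$ slowly enough. Lemma \ref{lln} gives $\delta\|\varphi\|^{-2}[Y_\delta]^M_t\to\sigma_t^{2+}$ in probability. The factor $\delta\|\varphi\|^{-2}$ cancels from the ratio. Monotonicity in $t$ and continuity of the limit make the convergence uniform.
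\end{proof}

\subsection{Kernels that hide the volatility/intermittency}

Without quasi-analyticity, an echo of the past can mask the present completely.

\begin{proof}[Proof of Theorem \ref{dichotomy}(b)]
We use the classical infinite convolution \citep[cf.][Theorem 1.3.5]{Hormander}. Let $h$ be the density of $\zeta_0+\sum_{j\ge1}\zeta_j/\mu_j$, where the $\zeta_j$ are independent, $\zeta_0$ is standard exponential and the others are uniform on $[0,1]$. The series is smaller than any given positive number with positive probability, so $h>0$ on $(0,\infty)$. Moreover, $|\omega|^m|\hat h(\omega)|\le2^mM_m(1+\omega^2)^{-1/2}$, whence $\|h^{(m)}\|\le2^mM_m$. With $\chi=\frac12\one_{[0,1]}$, the kernel
\[
g=h(\cdot-1)+h*\chi
\]
thus belongs to $\mathcal K(M)$ and is positive on $(0,\infty)$.

For $t\in[0,1]$, the stochastic Fubini theorem gives $\int_0^tg(t-s)\sigma_s\,\ud B_s=(h*a)(t)$, where $a(u)=\frac12\int_0^{u\vee0}\sigma_s\,\ud B_s$. The map $v\mapsto v(\cdot-1)+\chi*v$ from $L^2(-\infty,0)$ to $L^2(-\infty,1)$ is a unitary map plus one of norm at most $\frac12$, so it is invertible. Let $v$ be the preimage of $a$. Then $g*v=h*a$ on $(-\infty,1]$, that is,
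\[
Y_t=\int_{-\infty}^0g(t-s)\,(\ud B_s+v(s)\,\ud s),\qquad t\le1 .
\]
Here $v$ is independent of the increments of $B$ on $(-\infty,0]$. By the Cameron--Martin theorem, applied conditionally on $v$, the law of this process is equivalent to its law with $v=0$, which does not depend on $\sigma$.
\end{proof}

\section{Central limit theorem for an adaptive estimator}\label{sec:clt}

\subsection{Assumptions}

To obtain rates, we quantify analyticity in a scale-invariant way. The constant $\kappa$ below need not be known.

\begin{assumption}\label{kernel}
The kernel is smooth on $(0,\infty)$ and, for some $\kappa>0$,
\[
\|g^{(m)}\|_{>t}\le(\kappa m/t)^m\|g\|,\qquad m\ge1,\quad 0<t\le1 .
\]
\end{assumption}

\begin{example}\label{examples}
A completely monotone kernel satisfies $|g^{(m)}(t)|\le(2m/(et))^mg(t/2)$, by Bernstein's representation, and hence Assumption \ref{kernel}. By Cauchy's estimates on discs with centre $t$ and radius proportional to $t$, so does any kernel that is holomorphic in a sector $|\arg z|<\theta$ with bounded $L^2$ norms on its rays. This covers CARMA kernels, the gamma kernels $t^{\nu-1}e^{-\lambda t}$ for all $\nu>\frac12$, the kernels
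\begin{equation}\label{flat}
g(t)=t^{\nu-1}\exp\big(-\lambda t-(t_0/t)^\alpha\big),\qquad \nu\in\R,\quad\lambda,t_0,\alpha>0,
\end{equation}
and non-zero linear combinations of these.
\end{example}

We define the \emph{flatness} $\ell$ of the kernel and its \emph{response time} $\tau$ by
\[
\ell(t)=\log\frac{\|g\|}{\|g\one_{[0,t]}\|},\qquad\tau(\delta)=\inf_{t>0}\{t+\delta\ell(t)\}.
\]
Under Assumption \ref{kernel}, $g$ is analytic on $(0,\infty)$, so $\ell$ is finite and $\tau(\delta)\to0$. Taking $t$ proportional to $\sqrt\delta$ shows that $\tau(\delta)=O(\sqrt\delta)$ if $t\ell(t)$ is bounded as $t\to0$, and that $\tau(\delta)=o(\sqrt\delta)$ if $t\ell(t)\to0$.

Of the volatility/intermittency we ask only that its Riemann sums converge fast enough.

\begin{assumption}\label{vol}
For any non-random probability measures $\pi_\delta$ on $[0,1)$, we have $\int e_\delta(u)^2\,\pi_\delta(\ud u)=o_\prob(\delta)$.
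\end{assumption}

This holds for H\"older continuous $\sigma$ of order exceeding $\frac12$, for semimartingales, and for stationary log-normal rough volatility with any Hurst parameter $H\in(0,\frac12]$; see Appendix \ref{app:riemann}.

\subsection{The estimator and its limit theory}

For integers $m,d\ge1$, let $k=m+d-1$ and collect $d$ consecutive increments of order $m$ into the vector $V_j=(\Delta^mY_{j\delta},\dots,\Delta^mY_{(j-d+1)\delta})^\top$. We define
\begin{equation}\label{estimator}
\Lambda_t^{m,d}=\frac1d\tr\big([V]_1^+[V]_t\big),\qquad[V]_t=\sum_{k\le j\le nt}V_jV_j^\top,
\end{equation}
where $^+$ denotes the Moore--Penrose inverse. For $m=d=1$ this is the statistic of \citet{BNPS14}. In general, $d\Lambda_t^{m,d}$ is a partial sum of the diagonal of the orthogonal projection onto the column space of the matrix with rows $V_j^\top$. It is therefore unchanged when all $V_j$ are multiplied by one invertible \emph{matrix}. In this way the unknown covariance matrix cancels, and not only the unknown scale.

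The orders are selected from the data. Put $Q(m)=\delta\sum_{j=m}^n(\Delta^mY_{j\delta})^2$, and let $\hat q$ be the smallest power of two with $Q(\hat q)\ge nQ(0)$. To an integer $q$ we associate
\begin{equation}\label{orders}
b=\max\big\{1,\lfloor(\sqrt n/q)^{1/6}\rfloor\big\},\qquad m=b^2q,\qquad d=b^3q .
\end{equation}
Our estimator $\Lambda_t$ is \eqref{estimator} with the orders associated to $\hat q$. If $\hat q$ does not exist or $k>n$, we set $\Lambda_t=t$.

\begin{theorem}\label{main}
Suppose that Assumption \ref{kernel} holds. Then $\Lambda_t\to\rel_t$ in probability, uniformly in $t$. If Assumption \ref{vol} also holds, then
\begin{equation}\label{rate}
\sup_{0\le t\le1}|\Lambda_t-\rel_t|=O_\prob\big(\sqrt\delta+\tau(\delta)\big).
\end{equation}
If, in addition, $t\ell(t)\to0$ as $t\to0$, then
\begin{equation}\label{clt}
\delta^{-1/2}(\Lambda_t-\rel_t)\xrightarrow[\delta\to0]{\mathrm{st}}\frac{\sqrt2}{\sigma_1^{2+}}\bigg(\int_0^t\sigma_s^2\,\ud W_s-\rel_t\int_0^1\sigma_s^2\,\ud W_s\bigg)
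\end{equation}
stably in $D([0,1])$, where $W$ is a Brownian motion independent of $\mathcal F$.
\end{theorem}

\begin{remark}
Algebraically, \eqref{estimator} is the trace statistic of \citet{Pillai}. It performs an implicit whitening of growing order, in the spirit of the long autoregressions of \citet{Berk}. In discrete time, relative volatility is known as the variance profile and is estimated from autoregression residuals \citep{CT07}. The difficulty here is that the spectral density of the sample changes with $n$ and may range over a factor $e^{o(n)}$, so that no fixed autoregressive model is being approximated.
\end{remark}

\subsection{Localisation of filtered kernels}

The heart of the proof is that \emph{every} linear combination of the coordinates of $V_j$ depends almost exclusively on the recent input, however much cancellation it involves. We bound the norm of a filtered kernel from below and its tail from above. Put
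\[
L=3\tau(\delta)/\delta+9,
\]
so that $L=o(n)$. For a polynomial $p(z)=\sum p_iz^i$, let $|p|_2^2=\sum p_i^2$. For $f\in L^2$ vanishing on $(-\infty,0)$, let
\[
Zf(z)=\sum_{l\ge0}z^lf(l\delta+\cdot)\in L^2(0,\delta).
\]
This is an isometry into the Hardy space of $L^2(0,\delta)$-valued functions on the disc, and $ZUf(z)=zZf(z)$. Integrals $\oint$ refer to normalised arc length on the unit circle.

The lower bound is a quantitative form of the Szeg\H o--Kolmogorov argument from prediction theory. It uses only causality.

\begin{lemma}\label{szego}
For every polynomial $p$ and $r\in(0,1)$,
\begin{equation}\label{szego1}
\|p(U)g\|^2\ge e^{-4L/(1-r)}\sum_ip_i^2r^{2i}.
\end{equation}
In particular, $\|p(U)g\|\ge\exp(-2L-3\sqrt{kL})\,|p|_2$ if $\deg p\le k$.
\end{lemma}

\begin{proof}
Let $G=Zg$. The mean of $\|G\|^2$ on the circle $|z|=1/e$ is at least $e^{-2t/\delta-2\ell(t)}$ for every $t>0$. Hence $\log\|G(z_0)\|\ge-\tau(\delta)/\delta$ at some point $z_0$ of that circle. Now $\log\|G\|$ is dominated by the Poisson integral of its boundary values: apply the scalar inequality \citep[Theorem 17.17]{Rudin} to the component of $G$ along $G(z_0)$. The Poisson kernel at $z_0$ lies between $\frac13$ and $3$, and $\oint\log^+\|G\|\le\oint\|G\|^2=1$. Therefore $\oint\log^-\|G\|\le L$.

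Let $F$ be the outer function with boundary modulus $\min\{1,\|G\|\}$. On $|z|=r$ we have $|F|\ge e^{-2L/(1-r)}$. Since quadratic means increase with the radius,
\[
\|p(U)g\|^2=\oint|p(z)|^2\|G(z)\|^2\ge\oint|p(z)F(z)|^2\ge\oint|p(rz)F(rz)|^2,
\]
and \eqref{szego1} follows. For the last assertion take $r=e^{-x}$ with $x=\sqrt{2L/k}$, and use $1/(1-r)\le1+1/x$.
\end{proof}

\begin{lemma}\label{local}
Suppose that Assumption \ref{kernel} holds, and let $y>0$ satisfy $e\kappa yk\delta\le1$. If $p\ne0$ has degree at most $k$ and is divisible by $(1-z)^m$, then
\[
\frac{\|p(U)g\|_{>(1+e\kappa y)k\delta}}{\|p(U)g\|}\le4\Big(1+\frac1y\Big)\sqrt{k+1}\,(1+y)^{-m}\exp\big(2L+3\sqrt{kL}\big).
\]
\end{lemma}

\begin{proof}
For $s\in[0,k\delta]$, regard $\gamma(s)=g(\cdot-s)$ as an element of $L^2((1+e\kappa y)k\delta,\infty)$. Assumption \ref{kernel} and $i^i\le e^ii!$ give $\|\gamma^{(i)}(s)\|\le i!\,(yk\delta)^{-i}$. So $\gamma$ extends holomorphically, with norm at most $2$, to the points within distance $yk\delta/2$ of $[0,k\delta]$. When this interval is mapped onto $[-1,1]$, that region contains the ellipse with foci $\pm1$ and sum of semi-axes $1+y$. By Bernstein's theorem \citep[Theorem 8.1]{Trefethen}, the $i$-th Chebyshev coefficient of $\gamma$ has norm at most $4(1+y)^{-i}$. Thus $\gamma$ is uniformly within $4(1+1/y)(1+y)^{-m}$ of a polynomial of degree less than $m$.

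The numerator in the lemma is $\|\sum_ip_i\gamma(i\delta)\|$, and the weights $p_i$ annihilate such polynomials. We conclude using $\sum|p_i|\le\sqrt{k+1}\,|p|_2$ and Lemma \ref{szego}.
\end{proof}

Call a non-random integer sequence $q=q_n$ \emph{admissible} if $q\asymp L+\log n$, meaning that the ratio of the two sides is bounded away from zero and infinity. The selection rule finds such a sequence.

\begin{lemma}\label{pilot}
Under Assumption \ref{kernel} there is an admissible sequence $q^*$ such that $\prob\{\hat q\in\{q^*/2,q^*,2q^*\}\}\to1$.
\end{lemma}

\begin{proof}
Let $R_m=\|\Delta^mg\|^2$, and let $q^*$ be the smallest power of two with $R_{q^*}\ge n$. By Lemma \ref{szego},
\[
4^m\ge R_m\ge4^m(m+1)^{-1}\exp(-4L-6\sqrt{mL}),
\]
so $\log_4n\le q^*\le C(L+\log n)=o(n)$. For $m\in\{q^*,2q^*\}$ and large $n$, \eqref{difftail} gives
\begin{equation}\label{pilottail}
\|\Delta^mg\|_{>t_m}\le2^{-m},\qquad t_m=(1+2\kappa)m\delta .
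\end{equation}
With $m=q^*$ we obtain $\frac12\le\|\one_{[0,t_m]}\Delta^mg\|\le2^me^{-\ell(t_m)}$. Hence $\tau(\delta)\le t_m+\delta\ell(t_m)\le Cq^*\delta$, and $q^*$ is admissible.

By \eqref{pilottail} and Lemma \ref{lln}, $Q(2q^*)/R_{2q^*}\to\sigma_1^{2+}>0$ in probability. Since $Y$ is mean square continuous, $Q(0)\to\int_0^1Y_t^2\,\ud t$ in probability. This limit is a.s.\ positive: on the event where it vanishes, $Y_t=0$ a.s.\ for each $t$, and so $Q(2q^*)=0$ for all $n$.

Finally, $R_{2m}\ge R_m^2$ by Plancherel's theorem and Jensen's inequality. Thus $R_{2q^*}\ge n^2$, so that $\hat q\le2q^*$ with probability tending to one. Also, $R_q\le\sqrt n$ for every power of two $q\le q^*/4$. The sum of the corresponding $Q(q)$ has mean $O(\sqrt n\log n)$, so $\prob\{\hat q\le q^*/4\}\to0$.
\end{proof}

\subsection{Proof of the limit theorem}

Fix an admissible sequence $q$, with orders given by \eqref{orders}. Then
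\begin{equation}\label{dsize}
d\le\max\{q,(q\sqrt n)^{1/2}\},\qquad\text{so that}\quad d\delta=O\big(\sqrt\delta+\tau(\delta)\big).
\end{equation}
The functions $U^i\Delta^mg$, $0\le i<d$, are linearly independent by Lemma \ref{szego}. Let $\varphi=(\varphi_1,\dots,\varphi_d)^\top$ be an orthonormal basis of their span. Apply Lemma \ref{local} with $y=y_0b^{-1/2}$. By concavity, $m\log(1+y)\ge b^{3/2}q\log(1+y_0)$, whereas $L+\sqrt{kL}+\log n\le Cb^{3/2}q$. For a large constant $y_0$ and all large $n$, we obtain an integer $w$ such that
\begin{equation}\label{window}
k\le w\le(1+Cb^{-1/2})d,\qquad\|\varphi_i\|_{>w\delta}\le n^{-5}\quad\text{for all }i.
\end{equation}
Put $\psi=\varphi\one_{[0,w\delta)}$ and
\[
P_j(s,r)=\psi(j\delta-s)^\top\psi(j\delta-r),\qquad A_t=\frac1d\sum_{k\le j\le nt}P_j,\qquad J_t=\delta I(A_t).
\]
The operator $P_j$ is the compression of a rank $d$ orthogonal projection to the window $((j-w)\delta,j\delta]$, and each point lies in $w$ such windows. So for any finite index set $\mathcal J$,
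\begin{equation}\label{frame}
0\le\frac1d\sum_{j\in\mathcal J}P_j\le\frac wd\,\mathrm{Id},\qquad\bigg\|\frac1d\sum_{j\in\mathcal J}P_j\bigg\|^2\le\frac wd\,\#\mathcal J .
\end{equation}
By \eqref{bdg}, $\E\{|J_t-J_s|^4\}\le C\delta^2(t-s)^2$ for grid points $s,t$. Kolmogorov's criterion shows that $\delta^{-1/2}J$ is tight in $D([0,1])$, with continuous limit points.

The next result linearises the estimator. It does not require $[V]_1$ to be well conditioned, which allows any $d=o(n)$.

\begin{proposition}\label{expansion}
There are non-random probability measures $\pi_\delta$ such that, with $\bar e_\delta^{\,2}=\int e_\delta^2\,\ud\pi_\delta$,
\[
\sup_{0\le t\le1}\bigg|\Lambda_t^{m,d}-\rel_t-\frac{J_t-\rel_tJ_1}{\sigma_1^{2+}}\bigg|=O_\prob(d\delta+\bar e_\delta).
\]
\end{proposition}

\begin{proof}
\emph{Algebra.} By invariance we may replace $V_j$ with $Y^\varphi_{j\delta}$. Write
\[
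S_t=\frac\delta{\sigma_1^{2+}}\sum_{k\le j\le nt}Y_{j\delta}^\varphi(Y_{j\delta}^\varphi)^\top=\rel_t\,\mathrm{Id}+\Theta_t .
\]
On the range of $S_1$ we have $S_1^+=\mathrm{Id}-\Theta_1+\Theta_1^2S_1^+$. Since $0\le S_t\le S_1$, this range contains that of $S_t$, and $0\le\tr(\Theta_1^2S_1^+S_t)\le\tr(\Theta_1^2S_1^+S_1)\le|\Theta_1|^2$. Expanding $\tr((\mathrm{Id}-\Theta_1)S_t)$, we find that
\begin{equation}\label{algebra}
\bigg|\Lambda_t^{m,d}-\rel_t-\frac{\tr\Theta_t-\rel_t\tr\Theta_1}d\bigg|\le\frac2d\sup_s|\Theta_s|^2 .
\end{equation}
By \eqref{window} and \eqref{ito}, $\sigma_1^{2+}\Theta_t=D_t+H_t+O_\prob(n^{-4})$ uniformly in $t$, where
\begin{gather*}
D_t=\int\varphi(v)\varphi(v)^\top a_t(v)\,\ud v,\qquad a_t(v)=\one_{\{v<w\delta\}}\,\delta\sum_{k\le j\le nt}\sigma^2_{j\delta-v}-\sigma_t^{2+},\\
H_t=\delta\operatorname{sym}I\bigg(\sum_{k\le j\le nt}\psi(j\delta-s)\psi(j\delta-r)^\top\bigg).
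\end{gather*}
Note that $\tr H_t=dJ_t$ and $|\tr D_t|\le\sqrt d\,|D_t|$. It therefore suffices to prove that
\begin{equation}\label{twobounds}
\sup_t|D_t|^2\le Cd\,(\bar e_\delta+d\delta)^2,\qquad\sup_t|H_t|^2=O_\prob(d^2\delta).
\end{equation}

\emph{The term $D_t$.} Bessel's inequality gives
\[
|D_t|^2=\sum_{i,l}\langle a_t\varphi_i,\varphi_l\rangle^2\le\int a_t(v)^2|\varphi(v)|^2\,\ud v .
\]
Let $\pi_\delta$ be the law of the fractional part of $v/\delta$ when $v$ has density $|\varphi|^2/d$. The first bound in \eqref{twobounds} follows from \eqref{riemann} for $v<w\delta$ and from \eqref{window} for $v\ge w\delta$.

\emph{The term $H_t$.} Let $c(l)=\langle U^l\psi,\psi\rangle$. For grid points $s<t$, the integrand of $H_t-H_s$ has squared norm at most
\[
\delta^2\sum_{ns<i,j\le nt}c(i-j)^2\le\delta(t-s)\sum_lc(l)^2 .
\]
By \eqref{bdg} and Kolmogorov's chaining argument, whose constants do not depend on the dimension, the second bound in \eqref{twobounds} will follow from
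\begin{equation}\label{rankone}
\sum_lc(l)^2\le3wd .
\end{equation}
For $|z|=1$, regard $Z\varphi(z)$ and $Z\psi(z)$ as operators from $\mathbb C^d$ to $L^2(0,\delta)$. The Cauchy--Schwarz inequality shows that $Z\psi(z)$ has operator norm at most $\sqrt w$, and so $\|Z\psi(z)\|^2\le wd$. Each $Z\varphi_i(z)$ is a scalar multiple of $Zg(z)$. Thus $Z\varphi(z)$ has rank at most one, and its Hilbert--Schmidt and operator norms agree. Consequently $\|Z\psi\|\le\sqrt w+2\|Z(\varphi-\psi)\|$. The $c(l)$ are the Fourier coefficients of $\|Z\psi\|^2$, so
\[
\sum_lc(l)^2=\oint\|Z\psi\|^4\le\oint\|Z\psi\|^2\big(2w+8\|Z(\varphi-\psi)\|^2\big)\le2wd+8wd\,\|\varphi-\psi\|^2 .
\]
Together with \eqref{window}, this proves \eqref{rankone}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Consistency and \eqref{rate} follow from Proposition \ref{expansion}, \eqref{dsize} and the tightness of $\delta^{-1/2}J$, applied to the three sequences of Lemma \ref{pilot}. (Assumption \ref{vol} is used only on the event where $\sigma$ agrees with its truncation.)

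Suppose now that $t\ell(t)\to0$. Every admissible sequence then has $q=o(\sqrt n)$. Hence $b\to\infty$, $w/d\to1$ and $d\delta=o(\sqrt\delta)$, so the error in Proposition \ref{expansion} is $o_\prob(\sqrt\delta)$.

\emph{The choice of $q$ is immaterial.} Let $\Pi_t$ be the orthogonal projection onto the span of $g(j\delta-\cdot)$, $0\le j\le nt$. Replacing $\psi$ with $\varphi$ changes $A_t$ by $O(n^{-4})$ in trace norm, and yields an operator of trace $nt+o(n)$ whose range lies in that of $\Pi_t$. So $\tr(A_t\Pi_t)=nt+o(n)$, and by \eqref{frame},
\begin{equation}\label{oracle}
\|A_t-\Pi_t\|^2\le\frac wd\,nt-2nt+nt+o(n)=o(n).
\end{equation}
The projection $\Pi_t$ does not depend on $q$. By \eqref{bdg}, the processes $\delta^{-1/2}J$ built from two admissible sequences differ by $o_\prob(1)$ for each $t$, and uniformly by tightness. In view of Lemma \ref{pilot}, it remains to show for one admissible sequence that the finite-dimensional laws of $\delta^{-1/2}J$ converge stably to those of $\sqrt2\int_0^\cdot\sigma_s^2\,\ud W_s$.

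\emph{Freezing the volatility.} Take a partition $0=t_0<\dots<t_N=1$ containing the time points considered. Let $A^{(i)}$ be the sum of $P_j/d$ over those $j$ whose window lies in $(t_{i-1},t_i]$. Only $O(w)=o(n)$ indices are left out, so their contribution is negligible by \eqref{frame}. By \eqref{oracle}, $\delta\|A^{(i)}\|^2\to t_i-t_{i-1}$.

Let $I_0$ denote $I$ with $\sigma\equiv1$, and let $\omega_i=\sup_{t_{i-1}<s\le t_i}\E\{|\sigma_s-\sigma_{t_{i-1}}|^4\}^{1/4}$. Replacing the two factors $\sigma$ one at a time, and using H\"older's inequality and the argument for \eqref{bdg}, we get
\[
\E\big\{\big(I(A^{(i)})-\sigma^2_{t_{i-1}}I_0(A^{(i)})\big)^2\big\}\le C\omega_i^2\|A^{(i)}\|^2 .
\]
These errors are orthogonal for different $i$. After multiplication by $\sqrt\delta$, their total mean square is asymptotically at most $C\sum_i\omega_i^2(t_i-t_{i-1})$. This tends to zero with the mesh, since $s\mapsto\sigma_s\in L^4(\prob)$ is bounded and continuous outside a countable set.

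\emph{The Gaussian limit.} We have $I_0(A^{(i)})=\sum_l\lambda_l(\xi_l^2-1)$, with independent standard Gaussian $\xi_l$ and eigenvalues $0\le\lambda_l\le w/d$. By Lindeberg's theorem, the independent variables $\sqrt\delta I_0(A^{(i)})$ converge in law to $\sqrt2(W_{t_i}-W_{t_{i-1}})$. Compressing $A^{(i)}$ to the orthogonal complement of finitely many functions $f_l$ changes it by $O(1)$ in norm and makes its double integral independent of the $\int f_l\,\ud B$. So the convergence is stable with respect to the $\sigma$-field generated by the increments of $B$, with $W$ independent of it. Our variables are measurable with respect to that $\sigma$-field, and conditioning on it extends the statement to $\mathcal F$. Multiplying by $\sigma^2_{t_{i-1}}$, summing, and letting the mesh tend to zero completes the proof.
\end{proof}

\subsection{Inference on relative volatility/intermittency}

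The conditional variance of the limit in \eqref{clt} is
\begin{equation}\label{variance}
v_t(\sigma)=\frac2{(\sigma_1^{2+})^2}\int_0^1\big(\one_{\{s\le t\}}-\rel_t\big)^2\sigma_s^4\,\ud s .
\end{equation}
With $h=1/\lfloor n^{1/4}\rfloor$, we estimate it by
\[
\hat v_t=\frac2h\sum_{i=1}^{1/h}\big(\one_{\{ih\le t\}}-\Lambda_t\big)^2\big(\Lambda_{ih}-\Lambda_{(i-1)h}\big)^2 .
\]
This gives counterparts of the confidence intervals and homoskedasticity tests of \citet{BNPS14} in which no parameter of the kernel appears.

\begin{proposition}
Suppose that the assumptions for \eqref{clt} hold. If $0<\rel_t<1$ a.s., then $(\Lambda_t-\rel_t)/\sqrt{\delta\hat v_t}$ converges in law to $N(0,1)$. If $\sigma$ is constant on $[0,1]$, then, with $\overline W$ a Brownian bridge,
\[
\sqrt{\frac n2}\sup_t|\Lambda_t-t|\xrightarrow{\mathrm d}\sup_t|\overline W_t|,\qquad\frac n2\int_0^1(\Lambda_t-t)^2\,\ud t\xrightarrow{\mathrm d}\int_0^1\overline W_t^2\,\ud t .
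\]
Both statistics diverge in probability on the event where $\sigma^2$ is not constant on $(0,1]$.
\end{proposition}

\begin{proof}
By \eqref{rate}, $(\Lambda_{ih}-\Lambda_{(i-1)h})/h$ differs from the average of $\sigma^2/\sigma_1^{2+}$ over $((i-1)h,ih]$ by $O_\prob(n^{-1/4})$, uniformly in $i$. Hence $\hat v_t\to v_t(\sigma)$ in probability. The assertions now follow from Theorem \ref{main}.
\end{proof}

\section{Optimality}\label{sec:opt}

In this section $T_n$ denotes an arbitrary function of $Y_0,Y_\delta,\dots,Y_1$, which \emph{may depend on the kernel}.

\subsection{The rate of convergence}

Let $\mathcal S$ be the set of non-random volatilities $\sigma_t=(1+x\one_{\{t>s\}})^{1/2}$ with $x,s\in[0,1]$. The bound \eqref{rate} holds uniformly on $\mathcal S$. Indeed, $1\le\sigma^2\le2$ and $e_\delta\le\delta$ there, which makes all the estimates above uniform, and the lower bound on $Q(0)$ in Lemma \ref{pilot} reduces to the case $\sigma\equiv1$ by Anderson's inequality.

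\begin{theorem}\label{lower}
For every kernel satisfying Assumption \ref{kernel} there is $c>0$ such that
\[
\limsup_{n\to\infty}\,\inf_{T_n}\,\sup_{\sigma\in\mathcal S}\,\prob\Big\{|T_n-\rel_{1/2}|\ge c\big(\sqrt\delta+\tau(\delta)\big)\Big\}\ge\frac14 .
\]
The rate $\sqrt\delta$ is attainable uniformly on $\mathcal S$ if and only if $\ell(t)=O(1/t)$ as $t\to0$. If $\ell(t)=O(1/t)$, or if $\ell(t)\asymp t^{-\alpha}$ with $\alpha>1$, then $\limsup$ can be replaced with $\liminf$.
\end{theorem}

\begin{proof}
We use the two-point method \citep[Chapter 2]{Tsybakov}. If two laws have Kullback--Leibler divergence at most $\frac12$, then under one of them any estimator errs by at least half the distance between the two targets, with probability at least $\frac14$. Let $\Gamma$ be the covariance matrix of $(Y_{1-i\delta})_{i=0}^n$ when $\sigma\equiv1$, and $\Gamma+\Xi$ that under another element of $\mathcal S$. With $\lambda_i\ge0$ the eigenvalues of $\Gamma^{-1}\Xi$, the divergence is
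\[
\mathrm{KL}=\frac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\min\bigg\{\frac14\sum_i\lambda_i^2,\ \frac12\tr(\Gamma^{-1}\Xi)\bigg\}.
\]
For $x=\sqrt\delta$ and $s=\frac12$ we have $\Xi\le\sqrt\delta\,\Gamma$, so $\mathrm{KL}\le\frac12$, while the targets differ by at least $\sqrt\delta/6$. This settles the case $\ell(t)=O(1/t)$.

Next take $x=1$ and $s=1-a$ with $a\le\frac12$. The targets differ by at least $a/4$. The diagonal entries $\Xi_{ii}$ are at most $e^{-2\ell(a)}$, and vanish for $i\ge a/\delta$. Inequality \eqref{szego1} with $r=\frac12$ says that $\Gamma\ge e^{-8L}\operatorname{diag}(4^{-i})$. Therefore
\begin{equation}\label{kl}
\mathrm{KL}\le C\exp\big(24\tau(\delta)/\delta+2a/\delta-2\ell(a)\big).
\end{equation}
If $\ell(t)\asymp t^{-\alpha}$ with $\alpha>1$, then $\tau(\delta)\asymp\delta^{1/(1+\alpha)}$, and \eqref{kl} tends to zero when $a$ is a small multiple of $\delta^{1/(1+\alpha)}$.

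Finally, suppose only that $t\ell(t)$ is unbounded near zero. Let $a$ be the largest $t\le1$ at which $t\ell(t)$ reaches a given high level. As the level grows, $a\to0$, $a\ell(a)\to\infty$ and $\ell(48a)\le\ell(a)/48$. Choose $n=\lfloor\ell(a)/(1154a)\rfloor$. Then
\[
\tau(\delta)\le48a+\delta\ell(a)/48\le100a,\qquad a/\sqrt\delta\to\infty,
\]
and the exponent in \eqref{kl} is at most $1154an-\frac32\ell(a)\le-\frac12\ell(a)\to-\infty$. This proves the lower bound along these $n$, and shows that the rate $\sqrt\delta$ is not attainable.
\end{proof}

\subsection{The asymptotic variance}

For a directly observed diffusion, the realised variance is efficient \citep{CDG13}. The corresponding bound holds behind each of our kernels, and it equals the variance \eqref{variance}.

\begin{theorem}\label{efficiency}
Suppose that Assumption \ref{kernel} holds. Let $\sigma$ be non-random, continuous, bounded and bounded away from zero. For smooth bounded $h$, let $\E_\theta$ and $\rel_t(\theta)$ refer to the volatility $\sigma^\theta=\sigma e^{\theta h/2}$. Then for any estimators $T_n$ and $t\in(0,1)$,
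\[
\sup_h\,\lim_{\varepsilon\to0}\,\liminf_{n\to\infty}\,\sup_{|\theta|\le\varepsilon}\,n\E_\theta\big\{(T_n-\rel_t(\theta))^2\big\}\ge v_t(\sigma).
\]
\end{theorem}

\begin{proof}
The observations are centred Gaussian, and their covariance $\Gamma_\theta$ is the Gram matrix of the functions $\sigma^\theta g(j\delta-\cdot)$, $0\le j\le n$. Let $\Pi$ project onto the span of these functions, and let $h$ act by multiplication. The Fisher information is
\[
\mathcal I_n(\theta)=\tfrac12\tr\big((\Gamma_\theta^{-1}\partial_\theta\Gamma_\theta)^2\big)=\tfrac12\tr(\Pi h\Pi h)\le\tfrac12\tr(\Pi h^2).
\]
We claim that the measure $E\mapsto\delta\tr(\Pi\one_E)$, of total mass $1+\delta$, converges weakly to Lebesgue measure on $[0,1]$. Fix $E=[s_1,s_2]\subset[0,1]$ and $y\in(0,1)$, and put
\[
k=\Big\lfloor\frac{n(s_2-s_1)-1}{1+e\kappa y}\Big\rfloor,\qquad m=\lceil yk\rceil,\qquad j=\lfloor ns_2\rfloor .
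\]
The functions $\sigma^\theta\cdot(p(U)g)(j\delta-\cdot)$, with $p$ as in Lemma \ref{local}, span a subspace of dimension $k+1-m$ of the range of $\Pi$. Since $L=o(n)$, that lemma shows that they have, uniformly, all but a fraction $o(1)$ of their squared norm in $E$. So $\liminf\delta\tr(\Pi\one_E)\ge(s_2-s_1)(1-y)/(1+e\kappa y)$. Letting $y\to0$ proves the claim.

Thus $\delta\mathcal I_n(\theta)$ is bounded and has upper limit at most $\frac12\int_0^1h^2$. For a smooth prior density $\varpi$ supported in $[-\varepsilon,\varepsilon]$, with finite Fisher information $\mathcal I(\varpi)$, the van Trees inequality \citep{GL95} bounds the Bayes risk from below by
\[
\frac{\big(\int\partial_\theta\rel_t(\theta)\varpi(\theta)\,\ud\theta\big)^2}{\int\mathcal I_n(\theta)\varpi(\theta)\,\ud\theta+\mathcal I(\varpi)} .
\]
At $\theta=0$ the derivative equals $\int_0^1hf$, where $f=\sigma^2(\one_{[0,t]}-\rel_t)/\sigma_1^{2+}$. Multiplying by $n$ and letting $n\to\infty$, then $\varepsilon\to0$, gives the lower bound $2(\int_0^1hf)^2/\int_0^1h^2$. Its supremum over $h$ is $2\int_0^1f^2=v_t(\sigma)$.
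\end{proof}

\section{Application to turbulence kernels}\label{sec:app}

For the gamma kernel, $\ell(t)\sim(\nu-\frac12)\log(1/t)$. The central limit theorem \eqref{clt} therefore holds for every $\nu>\frac12$, with one estimator and one limit. This includes the value $\nu=\frac56$ of Kolmogorov's scaling law, the semimartingale case $\nu=1$, and the differentiable range $\nu>\frac32$. Where \eqref{oldlimit} applies, $\lambda(\nu)>2$, so the realised relative quadratic variation is inefficient.

The kernel \eqref{flat} resembles a gamma kernel for $t\gg t_0$ but gives infinitely differentiable paths, as a dissipation range below the time scale $t_0$ would. The realised relative quadratic variation of any fixed order $m$ then converges to $\int_0^t(Y_s^{(m)})^2\,\ud s/\int_0^1(Y_s^{(m)})^2\,\ud s$, which is random even for constant $\sigma$. Here $\ell(t)\sim(t_0/t)^\alpha$, and Theorems \ref{main} and \ref{lower} show that $\Lambda$ attains the minimax rate
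\[
n^{-1/2}\quad\text{if }\alpha\le1,\qquad n^{-1/(1+\alpha)}\quad\text{if }\alpha>1,
\]
with the efficient variance if $\alpha<1$. The critical value has a physical meaning. For $\alpha=1$ and $\nu=\frac12$, the process $Y$ is a multiple of the solution of a damped heat equation on the line, forced by $\sigma\,\ud B$ at one point and observed at another.

\section{Conclusion}\label{sec:concl}

Whether relative volatility/intermittency can be recovered over a Denjoy--Carleman class is decided by the behaviour of the kernels away from the origin, through quasi-analyticity. Under Assumption \ref{kernel}, the speed of recovery is decided by the flatness of the kernel at the origin. Ignorance of the kernel costs nothing in rate and, below the heat kernel threshold, nothing in asymptotic variance.

The results have limits. They concern exact observations and a model without skewness term. Increments of high order amplify measurement and rounding errors, so digitised data call for a separate analysis. Our classes do not contain the regularly varying kernels that have only finitely many derivatives away from the origin, which the earlier theory allows. Finally, at the threshold $\ell(t)\asymp1/t$ we have determined the rate but not the limit law.

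\appendix

\section{Relative energy dissipation for singular dissipation measures}\label{app:singular}

In cascade models the energy dissipation is a singular measure and no process $\sigma$ exists. Theorem \ref{dichotomy}(a) survives if the path is recorded continuously. Let $X$ have continuous martingale increments on $\R$, and let $\varepsilon$ be its quadratic variation measure. Assume that $\E\{\varepsilon(\ud s)\}\le C\,\ud s$ and $\varepsilon((0,1])>0$ a.s. Let $Y$ be a measurable version of $\int_{-\infty}^tg(t-s)\,\ud X_s$. Define $[Y_\delta]^M_t$ by \eqref{infvar}, with $\int_{t\wedge m\delta}^t(\Delta^mY_u)^2\,\ud u$ in place of the inner sum.

\begin{proposition}
If $\mathcal K(M)$ is quasi-analytic and $g\in\mathcal K(M)$, then $[Y_\delta]^M_t/[Y_\delta]^M_1\to\varepsilon((0,t])/\varepsilon((0,1])$ in probability, uniformly in $t\in[0,1]$.
\end{proposition}

\begin{proof}
By stopping, we may assume that $\varepsilon((-1,1])$ is bounded. By \eqref{concentration} and the reductions in the proof of Lemma \ref{lln}, it suffices to show that $\int_0^t|Y_u^\psi|^2\,\ud u\to\varepsilon((0,t])$ when $\|\psi\|=1$ and $\psi$ is supported in $[0,\eta]$ with $\eta\to0$. Write $|Y_u^\psi|^2=\int|\psi(u-s)|^2\varepsilon(\ud s)+\xi_u$. The first term integrates to $\int|\psi(v)|^2\varepsilon((-v,t-v])\,\ud v$, which has the desired limit.

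Let $\zeta_i$ be the integral of $\xi$ over $((i-1)\eta,i\eta]\cap[0,t]$, and let $E_i=((i-2)\eta,i\eta\wedge1]$. The $\zeta_i$ with even $i$ are martingale differences, and so are those with odd $i$. The Burkholder--Davis--Gundy inequality for the $L^2$-valued integral $\int_{E_i}\psi(\cdot-s)\,\ud X_s$ gives $\E\{\zeta_i^2\}\le C\E\{\varepsilon(E_i)^2\}$. Hence $\E\{(\sum_i\zeta_i)^2\}\le C\E\{\max_i\varepsilon(E_i)\}$, which tends to zero because $\varepsilon$ has no atoms.
\end{proof}

\section{Sufficient conditions for the accuracy of Riemann sums}\label{app:riemann}

\begin{lemma}
Assumption \ref{vol} holds in each of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The paths of $\sigma^2$ have finite $p$-variation on $[0,1]$ for some $p\in[1,2)$.
\item $\sigma^2$ is the left-continuous version of a semimartingale.
\item $\sigma^2$ is second-order stationary, with a spectral density bounded by $C|\omega|^{-1-2H}$ for some $H\in(0,\frac12]$.
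\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi_j=\delta\sigma^2_{(j-u)\delta}-\int_{(j-1)\delta}^{j\delta}\sigma_s^2\,\ud s$, so that $e_\delta(u)=\max_l|\sum_{j\le l}\xi_j|$. All bounds below are uniform in $u$.

(i) Bound $|\xi_j|$ by $\delta$ times the oscillation of $\sigma^2$ on the $j$-th interval. H\"older's inequality gives $e_\delta(u)=O(\delta^{1/p})$ a.s.

(ii) Outside an event of arbitrarily small probability, the semimartingale agrees on $[0,1]$ with one in $\mathcal H^2$ \citep[Chapter IV, Theorem 13]{Protter}. By integration by parts, $\xi_j$ is the integral with respect to it of a non-random function bounded by $\delta$ and supported in the $j$-th interval. For a semimartingale in $\mathcal H^2$, Doob's inequality gives $\E\{e_\delta(u)^2\}\le C\delta^2$.

(iii) The sequence $(\xi_j)$ is centred and second-order stationary. Its spectral density at $\theta$ is at most
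\[
C\delta^{2+2H}\sum_{x\in\theta+2\pi\mathbb Z}\min\{4,x^2\}|x|^{-1-2H}\le C\delta^{2+2H}.
\]
So a sum of $l$ consecutive terms has variance at most $Cl\delta^{2+2H}$. Splitting partial sums into dyadic blocks, as in the Rademacher--Menshov inequality, yields $\E\{e_\delta(u)^2\}\le C\delta^{1+2H}\log^2n$.
\end{proof}

Case (iii) covers $\sigma^2=e^G$, where $G$ is a continuous stationary Gaussian process with spectral density $f\le C\phi$ and $\phi(\omega)=(1+|\omega|)^{-1-2H}$. Indeed, the spectral density of $e^G$ is proportional to $\sum_{l\ge1}f^{*l}/l!$, and $\phi*\phi\le C\phi$.

\end{document}
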